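\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\origin}{\theta_{\!\circ}}
\newcommand{\bi}{\bar J}
\newcommand{\sr}[1]{\stackrel{#1}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf\boldmath #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Continuous Bayes from Fisher Information Alone:\\ A Threshold in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutter stated a bound on the relative entropy between a dependent, non-stationary source and a Bayesian mixture over a $d$-dimensional class, assuming that the mean Fisher information is equicontinuous. Lattimore and Hutter proved the bound under a different hypothesis. We show that the original hypothesis is sufficient if and only if $d\le 3$. In every dimension the optimal additive constant is the value of a variational problem for curves on a sphere. This constant changes sign between dimensions three and four, and it grows like $\frac d2\ln d$.
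\end{abstract}

\section{Introduction}

Let $\M=\{P_\theta:\theta\in\Theta\subseteq\R^d\}$ be a class of measures on infinite sequences and let $M$ be the Bayesian mixture with prior density $w$. If the data come from $P_{\origin}$, then the cost of coding or predicting $n$ symbols with $M$ is the relative entropy $D_n=D(P^n_{\origin}\Vert M^n)$. This paper is about the inequality
\begin{equation}\label{eq:H}
D_n\le\ln\frac1{w(\origin)}+\frac d2\ln\frac n{2\pi}+\frac12\ln\det\bi_n(\origin)+o(1),
\end{equation}
in which $\bi_n$ is the mean Fisher information matrix. For regular i.i.d.\ sources it is due to Clarke and Barron \cite{BC90}, who also showed that subtracting $d/2$ from the right-hand side gives an equality.

Hutter stated \eqref{eq:H} for dependent and non-stationary sources, with an equicontinuity assumption on the mean Fisher information (\cite[Theorem 8]{Hut03}, \cite[\S3]{Hut05}). The proof later supplied by Lattimore and Hutter \cite{LH14} assumes instead that the Hessians of $f_n(\theta)=\frac1nD(P^n_{\origin}\Vert P^n_\theta)$ are equicontinuous. They noted the discrepancy and suspected that it could not be avoided. The two matrices agree at $\origin$, but elsewhere one is an expectation under $P_\theta$ and the other an expectation under $P_{\origin}$. The Fisher information can even be constant while $f_n$ is infinite away from $\origin$.

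This suggests a quantitative question. \emph{How large can $D_n$ be if only the Fisher information is controlled?} We show that the answer is the right-hand side of \eqref{eq:H} plus a constant $\kappa_d$, which we characterise exactly, and that
\[
\kappa_d<0\quad(d\le3),\qquad\quad\kappa_d>0\quad(d\ge4),\qquad\quad\kappa_d=\frac d2\ln d+O(d).
\]
So Hutter's condition implies \eqref{eq:H} for classes with up to three parameters. With four or more there is a smooth class of binary sources, with $\bi_n\to I$ uniformly, for which \eqref{eq:H} fails at almost every parameter.

The closest earlier bounds that use only Fisher information concern the mutual information, which is the average of $D_n$ over the prior. These are Efroimovich's inequality \cite{Efr79}, its extensions in \cite{ALPC19}, and the one-parameter bounds of \cite{GLMM24}, of which \cite{Mel26} gives an outcome-by-outcome form. Efroimovich's inequality has the i.i.d.\ constant in every dimension, so the threshold is invisible on average.

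Section \ref{sec:not} fixes notation and defines $\kappa_d$. The results are stated in Section \ref{sec:thm} and applied in Section \ref{sec:apps}. Sections \ref{sec:upper}--\ref{sec:sign} contain the proofs, apart from one inequality for functions of a real variable, which is proved in the Appendix.

\section{Notation}\label{sec:not}

The Euclidean norm is $|x|$, and $|x|_A^2:=x^\top Ax$. For symmetric matrices, $\Vert A\Vert$ is the spectral norm and $A\preceq B$ means that $B-A$ is positive semidefinite. The identity matrix is $I$ and Euler's constant is $\gamma$. We write $x_+:=\max\{x,0\}$.

\head{Sources and mixtures}
The law of the first $n$ symbols under $P_\theta$ has density $p^n_\theta$ with respect to a $\sigma$-finite measure $\nu^n$ on $\Omega^n$, and $M^n:=\int_\Theta w(\theta)P^n_\theta\,d\theta$. Throughout, $\origin$ is an interior point of $\Theta$, and $\theta\mapsto p^n_\theta(\omega)$ is continuously differentiable on the interior of $\Theta$ for every $n$ and $\omega$. The mean Fisher information is
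\[
\bi_n(\theta):=\frac1n\E_\theta\left[\nabla\ln p^n_\theta\,(\nabla\ln p^n_\theta)^\top\right].
\]
This equals the expected negative Hessian used in \cite{Hut03,LH14} whenever derivatives and integrals commute, and in particular for the sources constructed below. The \emph{excess} over \eqref{eq:H} is
\[
X_n:=D_n-\ln\frac1{w(\origin)}-\frac d2\ln\frac n{2\pi}-\frac12\ln\det\bi_n(\origin).
\]

\head{Curves on the sphere}
A map into the unit sphere of $\R^N$, for any finite $N$, is \emph{admissible} if it is $1$-Lipschitz for the Euclidean norms. For an admissible curve $\psi$ defined on $[0,\infty)$ let
\[
F_d(\psi):=\sum_i\psi_i(0)^2\ln\frac{\int_0^\infty\psi_i(t)^2\,d(t^d)}{\psi_i(0)^2}\in(-\infty,\infty].
\]
In all sums of this kind the terms with zero weight are omitted. Finally,
\[
\tau_d:=\ln\Gamma\Big(1+\frac d2\Big)-\frac d2\ln2,\qquad\qquad\kappa_d:=\tau_d-\inf_\psi F_d(\psi).
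\]

\section{Main Theorems}\label{sec:thm}

We keep the labels of \cite[Theorem 1]{LH14}. Its conditions (b), (c) and (d), which all concern $f_n$, are replaced by Hutter's condition (c$'$).

\begin{theorem}\label{thm:upper}
Suppose that
\begin{itemize}
\item[(a)] $w$ is continuous and positive at $\origin$;
\item[(c$'$)] $\lim_{\theta\to\origin}\sup_n\Vert\bi_n(\theta)-\bi_n(\origin)\Vert=0$;
\item[(e)] $\limsup_{n\to\infty}\Vert\bi_n(\origin)^{-1}\Vert<\infty$.
\end{itemize}
Then $\limsup_{n\to\infty}X_n\le\kappa_d$.
\end{theorem}

A single class shows that the constant is optimal.

\begin{theorem}\label{thm:sharp}
For every $d$ there is a class with $\Omega=\{0,1\}$ and $\Theta=(0,1)^d$ such that each $p^n_\theta(\omega)$ is positive and infinitely differentiable in $\theta$, and $\sup_\theta\Vert\bi_n(\theta)-I\Vert\to0$, with the following property. For almost every $\origin$, and every prior satisfying (a) there,
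\[
\limsup_{n\to\infty}X_n=\kappa_d.
\]
\end{theorem}

This class satisfies (c$'$) and (e) at every point. In \cite{Hut03} the equicontinuity is asked of $\bi_n^{-1}$. For large $n$ that is equivalent to (c$'$) when $\bi_n(\origin)$ and its inverse are bounded, as they are here. Whether \eqref{eq:H} holds is now a question about the sign of $\kappa_d$.

\begin{theorem}\label{thm:sign}
If $d\le3$, then $-\frac15<\kappa_d<0$. If $d\ge4$, then $0<\kappa_d<\infty$, and $\kappa_d=\frac d2\ln d+O(d)$. Consequently (a), (c$'$) and (e) imply \eqref{eq:H} if and only if $d\le3$.
\end{theorem}

The growth of $\kappa_d$ has a geometric explanation. In a regular model the likelihood falls off like a Gaussian, and the mixture draws its mass from parameters within Fisher distance about $\sqrt d$ of $\origin$. But the Fisher information only limits the speed of $\sqrt{p^n_\theta}$ on the unit sphere of $L^2$. Moving at that speed, $P^n_\theta$ can become singular to $P^n_{\origin}$ at Fisher distance $\pi$, whatever the dimension. The logarithms of the two volumes differ by $\frac d2\ln d+O(d)$. Locating the change of sign is more delicate, since the best bound we prove in dimension three is only $\kappa_3<-0.001$.

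For the class in Theorem \ref{thm:sharp} and a smooth, compactly supported prior with finite Fisher information, Efroimovich's inequality \cite{Efr79,ALPC19} bounds the prior average of $X_n$ by $-d/2+o(1)$. There is no conflict, because the set of bad parameters moves with $n$.

Theorem \ref{thm:upper} follows from a bound for fixed $n$, which needs neither (c$'$) nor (e). By Theorem \ref{thm:sharp} its constant is also optimal.

\begin{theorem}\label{thm:finite}
Suppose the closed ball of radius $\delta$ about $\origin$ lies in the interior of $\Theta$, and that $w\ge w_\delta>0$ and $n\bi_n(\theta)\preceq A$ on this ball. Then
\[
D_n\le\ln\frac1{w_\delta}+\frac12\ln\det\left(\frac{A+(\pi/\delta)^2I}{2\pi}\right)+\kappa_d.
\]
\end{theorem}

\section{Applications}\label{sec:apps}

\head{Sequence prediction}
Let $\Omega$ be finite and all conditional probabilities positive. Suppose that on the ball the Fisher information of $p_\theta(\cdot\,|\,\omega_{<t})$ is at most $A_t$ for every history. Fisher information obeys a chain rule, so Theorem \ref{thm:finite} applies with $A=\sum_{t\le n}A_t$. Only first derivatives of the predictive distributions are involved, and the memory of the source is unrestricted.

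\head{Regression with general noise}
Let $y_t=\theta^\top\Phi(x_t)+\epsilon_t$ for an arbitrary fixed sequence $x_t$. Let the $\epsilon_t$ be i.i.d., with a continuously differentiable density whose Fisher information for location is $\iota<\infty$. For every $n$ and $\delta$,
\[
D_n\le\ln\frac1{w_\delta}+\frac12\ln\det\left(\frac{\iota}{2\pi}\sum_{t=1}^n\Phi(x_t)\Phi(x_t)^\top+\frac{\pi}{2\delta^2}I\right)+\kappa_d,
\]
and the last term may be dropped if there are at most three basis functions. Gaussian noise was treated in \cite{LH14}. If the noise has bounded support, then $f_n(\theta)=\infty$ as soon as $(\theta-\origin)^\top\Phi(x_t)\ne0$ for some $t\le n$, so the theorems of \cite{LH14} do not apply.

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:finite}}\label{sec:upper}

We first reduce $d$-dimensional families to curves. For an admissible map $\Psi$ on $\R^d$ let
\[
R(\Psi):=\sum_i\Psi_i(0)^2\ln\frac{\Psi_i(0)^2}{\int_{\R^d}\Psi_i(y)^2\,dy}+\frac d2\ln\frac\pi2.
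\]

\begin{lemma}\label{lem:rays}
We have $\sup_\Psi R(\Psi)=\kappa_d$, and the supremum may be restricted to radial maps $\Psi(y)=\psi(|y|)$. Moreover $\kappa_{d+d'}\ge\kappa_d+\kappa_{d'}$.
\end{lemma}

\begin{proof}
Let $v$ be uniform on the unit sphere of $\R^d$ and let $\psi^v(t):=\Psi(tv)$, which is an admissible curve. In polar coordinates
\[
\int_{\R^d}\Psi_i^2\,dy=\frac{\pi^{d/2}}{\Gamma(1+d/2)}\,\E_v\int_0^\infty\psi^v_i(t)^2\,d(t^d).
\]
Jensen's inequality for the logarithm gives $R(\Psi)\le\tau_d-\E_vF_d(\psi^v)\le\kappa_d$. For a radial map $R(\Psi)=\tau_d-F_d(\psi)$, which proves the first claim.

If $\Psi$ and $\Psi'$ are admissible on $\R^d$ and $\R^{d'}$, then $(y,y')\mapsto\Psi(y)\otimes\Psi'(y')$ is admissible on $\R^{d+d'}$. Indeed inner products multiply, and $2-2ab\le(2-2a)+(2-2b)$ for $a,b\le1$. Since $R$ is additive under this product, the second claim follows.
\end{proof}

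To localise we rotate the mass into a new coordinate, much as the squared-cosine prior localises the van Trees inequality \cite{GL95}. For unit vectors $\phi,\phi'$ and angles $\alpha,\alpha'\in[0,\pi/2]$, expanding the square shows that
\begin{equation}\label{eq:taper}
\big|(\sin\alpha,\ \phi\cos\alpha)-(\sin\alpha',\ \phi'\cos\alpha')\big|^2\le(\alpha-\alpha')^2+\cos\alpha\cos\alpha'\,|\phi-\phi'|^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\theta$ and $\theta+v$ lie in the ball. For $\epsilon>0$ the Cauchy--Schwarz inequality gives
\[
\Big(\sqrt{p^n_{\theta+v}+\epsilon}-\sqrt{p^n_\theta+\epsilon}\Big)^2\le\frac14\int_0^1\frac{(v^\top\nabla p^n_{\theta+sv})^2}{p^n_{\theta+sv}+\epsilon}\,ds.
\]
The gradient vanishes wherever the density does. Letting $\epsilon\to0$ and integrating over $\Omega^n$, we obtain
\[
\int\Big(\sqrt{p^n_{\theta+v}}-\sqrt{p^n_\theta}\Big)^2d\nu^n\le\frac14|v|_A^2.
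\]
Fix a finite measurable partition $E_1,\dots,E_N$ of $\Omega^n$ and put $\phi_i(\theta):=P^n_\theta(E_i)^{1/2}$. The triangle inequality in each $L^2(E_i)$ gives $|\phi(\theta+v)-\phi(\theta)|\le\frac12|v|_A$.

Let $\alpha(\theta):=\frac\pi2\min\{1,|\theta-\origin|/\delta\}$ and $\tilde\phi:=(\sin\alpha,\ \phi\cos\alpha)$, with the new coordinate numbered $0$. Outside the ball this means $\tilde\phi=(1,0,\dots,0)$. With $B:=A+(\pi/\delta)^2I$, inequality \eqref{eq:taper} shows that $|\tilde\phi(\theta)-\tilde\phi(\theta')|\le\frac12|\theta-\theta'|_B$ on all of $\R^d$. Hence $\Psi(y):=\tilde\phi(\origin+2B^{-1/2}y)$ is admissible, and
\begin{align*}
\sum_{i\ge1}P^n_{\origin}(E_i)\ln\frac{P^n_{\origin}(E_i)}{M^n(E_i)}
&\sr{(i)}\le\ln\frac1{w_\delta}+\sum_{i\ge1}\tilde\phi_i(\origin)^2\ln\frac{\tilde\phi_i(\origin)^2}{\int\tilde\phi_i^2\,d\theta}\\
&\sr{(ii)}=\ln\frac1{w_\delta}+\frac12\ln\det\frac B{2\pi}+R(\Psi)
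\ \sr{(iii)}\le\ \ln\frac1{w_\delta}+\frac12\ln\det\frac B{2\pi}+\kappa_d.
\end{align*}
Here (i) uses $M^n(E_i)\ge w_\delta\int\tilde\phi_i^2\,d\theta$, (ii) is a change of variables together with $\Psi_0(0)=0$, and (iii) is Lemma \ref{lem:rays}. The supremum of the left-hand side over finite partitions is $D_n$ \cite{Pin64}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\epsilon\in(0,1)$. By (a), (c$'$) and (e) there is a $\delta$ such that, on the ball of radius $\delta$ and for all large $n$, we have $w\ge(1-\epsilon)w(\origin)$ and $\bi_n(\theta)\preceq(1+\epsilon)\bi_n(\origin)$. By (e), also $(\pi/\delta)^2I\preceq\epsilon n\bi_n(\origin)$ for large $n$. Theorem \ref{thm:finite} then gives $X_n\le\kappa_d-\ln(1-\epsilon)+\frac d2\ln(1+2\epsilon)$. Now let $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

The source runs in independent stages of rapidly increasing length. Each stage contains a nearly extremal experiment, repeated over a grid in $\Theta$. Extra bits make the Fisher information nearly constant in $\theta$, and a random delay makes it nearly linear in $n$.

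\head{A smooth local experiment}
Fix an integer $j\ge1$. The constant $\kappa_d$ is finite by \eqref{eq:growth} below, so there is a curve $\psi$ with $\tau_d-F_d(\psi)>\kappa_d-1/j$. Replace it by
\[
\big(\sin\alpha(t),\ \psi(\sqrt{1-\epsilon^2}\,t)\cos\alpha(t)\big),\qquad\alpha(t):=\min\{\epsilon t,\pi/2\},
\]
again numbering the new coordinate $0$. This curve is admissible by \eqref{eq:taper}. Its other coordinates have compact support, and $F_d$ has increased by at most $-\frac d2\ln(1-\epsilon^2)$. Next replace $t$ by $(t-2r)_+$. If $\epsilon$ and then $r>0$ are small enough, the resulting curve, still called $\psi$, satisfies the same strict inequality.

Let $\Psi(y):=\psi(|y|)$ and $q_i:=\Psi_i^2*\varphi$ for $0\le i\le N$, where $\varphi$ is a smooth probability density supported in $|y|\le r$. By Cauchy--Schwarz, $(v^\top\nabla q_i)^2\le4q_i\cdot\big((v^\top\nabla\Psi_i)^2*\varphi\big)$. So $q(y)$ is a smooth family of distributions with Fisher information at most $4I$. It is constant on $|y|\le r$, where $q_0=0$. For some power of two $T$ we have $q_0(y)=1$ whenever $|y|\ge T/2$. Convolution preserves integrals, so
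\begin{equation}\label{eq:local}
\sum_iq_i(0)\ln\frac{q_i(0)}{\int q_i\,dy}+\frac d2\ln\frac\pi2>\kappa_d-\frac1j.
\end{equation}
Stage $k$ uses the experiment with index $j(k)$. We choose this sequence so that every index occurs infinitely often, and so that the corresponding $T$ and $N$ are at most $k$ for all large $k$.

\head{The grid}
In stage $k$ put $G:=2^{k^2}$ and $\ell_k:=16T^2G^2$, and divide $[0,1]^d$ into cubes of side $1/G$. If $\theta$ lies in the cube with centre $z$, draw $i$ from $q(2TG(\theta-z))$. Output the pair $(z,i)$ if $i\ge1$, and the symbol $0$ otherwise. Near the faces of the cubes the output is surely $0$, so its law is smooth in $\theta$.

Encode the output injectively as a binary string of a fixed length $O(k^2)$. With probability $G^{-d-1}$ replace it by a uniformly random string of that length. The result $Z_k$ has positive probabilities. Its Fisher information $J(\theta)$ is smooth on $[0,1]^d$ and satisfies $J(\theta)\preceq\ell_kI$.

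\head{Filling up the information}
Here we borrow the oscillations from Nash's $C^1$ embedding theorem \cite{Nas54}. Cover the set of matrices $\{0\preceq Q\preceq I\}$ by $O(k^{d^2})$ open balls of radius $1/k$ with centres $Q_m$ in that set. Take smooth functions $\chi_m$, supported in these balls, with $\sum_m\chi_m^2=1$ on the set. Then $\sum_m\chi_m(Q)^2Q_m$ is within $1/k$ of $Q$. Apply this to $Q=I-J(\theta)/\ell_k$ and diagonalise each $Q_m$. It follows that $\ell_kI-J(\theta)$ is within $\ell_k/k$ of a sum of $O(k^{d^2})$ terms $c(\theta)^2vv^\top$, with $c$ smooth and $v$ constant.

For each term append two independent bits, equal to $1$ with probabilities
\[
\tfrac12\big(1+\epsilon c(\theta)\cos(v^\top\theta/\epsilon)\big)\qquad\text{and}\qquad\tfrac12\big(1+\epsilon c(\theta)\sin(v^\top\theta/\epsilon)\big).
\]
A bit with probability $(1+f)/2$ has Fisher information $\nabla f\nabla f^\top/(1-f^2)$. The information of the pair therefore tends uniformly to $c^2vv^\top$ as $\epsilon\to0$. For small $\epsilon$ the string $Z_k$ and these bits form a \emph{packet} of length $b_k=k^{O(1)}$ whose Fisher information is everywhere within $2\ell_k/k$ of $\ell_kI$.

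\head{The random delay}
Stage $k$ opens with $\log_2\ell_k$ fair bits, which encode a number $s\in\{1,\dots,\ell_k\}$. Then come $\ell_k+b_k$ further positions. The packet starts at the $s$th of these, and the other positions hold fair bits.

After $m$ bits of the stage, the packet has been seen in full with probability $(m+O(b_k+\ln\ell_k))/\ell_k$, and in part with probability at most $b_k/\ell_k$. The number $s$ is observed and its law does not depend on $\theta$. Part of a packet has no more information than the whole. Hence these $m$ bits have Fisher information
\[
mI+O(m/k+b_k+\ln\ell_k)
\]
uniformly in $\theta$. If position $n$ lies in stage $k$, then $n\ge4^{(k-1)^2}$. Summing over the stages gives $\bi_n\to I$ uniformly. Also, the time $n_k$ at which stage $k$ ends satisfies $n_k/\ell_k\to1$.

\head{The redundancy}
Call stage $k$ \emph{good} for $\origin$ if $|2TG(\origin-z)|\le r$, where $z$ is the centre of the cube containing $\origin$. Fix $j$. There is a $c$ depending only on $j$ and $d$ such that a stage with $j(k)=j$ is good whenever the binary digits in places $k^2+1,\dots,k^2+c$ of each coordinate of $\origin$ are $10\cdots0$. For large $k$ these events are independent under Lebesgue measure, and each has measure $2^{-cd}$. By the Borel--Cantelli lemma, almost every $\origin$ has infinitely many good stages for every $j$.

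Fix such an $\origin$ and a prior satisfying (a), and let $k\to\infty$ along the good stages with $j(k)=j$. For each $i$ with $q_i(0)>0$,
\[
P_{\origin}\big(Z_k=(z,i)\big)=q_i(0)+O(G^{-d-1}),\qquad
M\big(Z_k=(z,i)\big)=\frac{w(\origin)+o(1)}{(2TG)^d}\int q_i\,dy.
\]
The other strings together have $P_{\origin}$-probability $O(G^{-d-1})$, so they contribute at least $-o(1)$ to the relative entropy of $Z_k$. Since $Z_k$ is a function of the first $n_k$ bits and $(2TG)^2=\ell_k/4$, data processing and \eqref{eq:local} give
\[
D_{n_k}\ge\ln\frac1{w(\origin)}+\frac d2\ln\frac{\ell_k}{2\pi}+\kappa_d-\frac1j-o(1).
\]
Thus $\limsup X_n\ge\kappa_d-1/j$ for every $j$. Theorem \ref{thm:upper} gives the reverse inequality. \hfill\qedsymbol

\section{Proof of Theorem \ref{thm:sign}}\label{sec:sign}

\head{Lower bounds on $\kappa_d$}
Let $\alpha:=3\pi/8$ and consider the curve made of two arcs of great circles,
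\[
\psi(t):=\begin{cases}
\big(\sin(\alpha-t),\ \cos(\alpha-t),\ 0\big)&\text{if }0\le t\le\alpha,\\
\big(0,\ \cos(t-\alpha),\ \sin(t-\alpha)\big)&\text{if }\alpha\le t\le\alpha+\pi/2,\\
(0,0,1)&\text{otherwise.}
\end{cases}
\]
Integration by parts shows that $\int_0^{x/2}\sin^2(x/2-t)\,d(t^d)=2^{-d-1}W_d(x)$, where
\[
W_0(x)=1-\cos x,\qquad W_1(x)=x-\sin x,\qquad W_d(x)=x^d-d(d-1)W_{d-2}(x).
\]
With $p:=\sin^2\alpha=(2+\sqrt2)/4$ we therefore have
\[
F_d(\psi)=p\ln\frac{W_d(3\pi/4)}p+(1-p)\ln\frac{W_d(7\pi/4)}{1-p}-(d+1)\ln2.
\]
The values are as follows. The last row is rounded down and is a lower bound on $\kappa_d$.
\[
\begin{array}{c|ccccccc}
d&1&2&3&4&5&6&7\\\hline
W_d(3\pi/4)&1.6491&2.1374&3.1862&5.1716&8.8950&15.959&29.572\\
W_d(7\pi/4)&6.2049&29.640&128.94&557.91&2443.8&10877&49174\\
\tau_d&-0.4674&-0.6931&-0.7550&-0.6931&-0.5319&-0.2877&0.0277\\
\tau_d-F_d(\psi)&-0.192&-0.175&-0.100&0.027&0.202&0.422&0.683
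\end{array}
\]
Since $\kappa_{d+4}\ge\kappa_d+\kappa_4$ by Lemma \ref{lem:rays}, it follows that $\kappa_d>0$ for all $d\ge4$.

\head{Growth}
The curve above has $F_d(\psi)\le d\ln(7\pi/8)+\ln2$. Now let $\psi$ be any admissible curve. Number the coordinates with $\psi_i(0)\ne0$ so that $V_i:=\psi_i(0)^{-2}\int\psi_i^2\,d(t^d)$ is non-decreasing, and put $Q_i:=\sum_{l\le i}\psi_l(0)^2$. The Lipschitz condition gives
\[
Q_iV_i\ge\int_0^\infty\sum_{l\le i}\psi_l(t)^2\,d(t^d)\ge\int_0^\infty\big(\sqrt{Q_i}-t\big)_+^2\,d(t^d)=\binom{d+2}2^{-1}Q_i^{1+d/2}.
\]
Since $\sum_i(Q_i-Q_{i-1})\ln Q_i\ge\int_0^1\ln q\,dq=-1$, we obtain
\begin{equation}\label{eq:growth}
F_d(\psi)\ge-\frac d2-\ln\binom{d+2}2.
\end{equation}
So $\kappa_d$ is finite and $\kappa_d=\tau_d+O(d)=\frac d2\ln d+O(d)$.

\head{Upper bounds in low dimension}
It remains to show that $\inf_\psi F_d(\psi)>\tau_d$ for $d\le3$. We apply a one-dimensional inequality to each coordinate of $\psi$ and add the results. The constraints $|\psi|=1$ and $|\psi'|\le1$ then remove all dependence on $\psi$ except through $F_d$. From now on
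\[
\beta:=\frac{22}5,\qquad\rho(x):=\begin{cases}x^2&\text{if }0\le x\le1,\\e^{\beta(x-1)}&\text{if }x\ge1,\end{cases}\qquad c_\circ:=\beta-3\ln\beta+2\gamma-1.01=0.09961\ldots
\]

\begin{lemma}\label{lem:key}
Every locally absolutely continuous $U:[0,\infty)\to\R$ satisfies
\[
\beta\int_0^\infty U'^2\,dx-\beta U(1)^2+U(0)^2\ln\frac{\int_0^\infty\rho\,U^2\,dx}{U(0)^2}\ \ge\ c_\circ U(0)^2,
\]
where the logarithmic term is omitted if $U(0)=0$.
\end{lemma}

The proof is in the Appendix. We are still free to choose how $x$ is related to the time along the curve.

\begin{lemma}\label{lem:cert}
Let $d\in\{2,3\}$. Let $\xi$ be continuously differentiable on $[0,\infty)$ and polynomial on $[0,1]$ and on $[1,\infty)$, with $\xi(0)=0$, $\xi'(0)=1$ and $\xi'>0$. Put
\[
g:=\xi\sqrt{\xi'/\rho},\qquad a:=\frac{9\beta}{d^2}\int_0^\infty g^2\,\xi^{6/d-2}\,\xi'^2\,dx,\qquad b:=\beta\int_0^\infty g'^2\,dx.
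\]
Then every admissible curve satisfies
\[
F_d(\psi)\ge c_\circ+\ln3+\beta g(1)^2-b-\frac d2\ln\frac{2ea}d.
\]
\end{lemma}

\begin{proof}
Let $\sigma:=\sqrt{d/(2a)}$, $t(x):=\sigma\xi(x)^{3/d}$ and $U_i(x):=g(x)\psi_i(t(x))$. Since $g(0)=1$ and $\rho g^2=\xi^2\xi'$,
\[
U_i(0)=\psi_i(0),\qquad\sum_iU_i(1)^2=g(1)^2,\qquad\int_0^\infty\rho\,U_i^2\,dx=\frac1{3\sigma^d}\int_0^\infty\psi_i^2\,d(t^d).
\]
Almost everywhere $\psi^\top\psi'=0$ and $|\psi'|\le1$, so $\sum_iU_i'^2\le g'^2+g^2t'^2$. Summing Lemma \ref{lem:key} over $i$ gives
\[
b+\sigma^2a-\beta g(1)^2+F_d(\psi)-\ln3-d\ln\sigma\ge c_\circ,
\]
which is the claim.
\end{proof}

In both cases below $\xi$ is quadratic on $[1,\infty)$. On that interval we substitute $r:=\beta(x-1)$ and write $h:=\xi'=h_0+h_1r$. The integrals then reduce to the moments $H_k:=\int_0^\infty h^ke^{-r}dr$, which satisfy
\[
H_0=1,\qquad H_k=h_0^k+kh_1H_{k-1}.
\]
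Note also that $c_\circ+\ln3>1.1982$.

\head{Dimensions one and two}
Take $\xi(x):=x$ on $[0,1]$ and $\xi(x):=(1+x)^2/4$ on $[1,\infty)$. On the first interval $g=1$. On the second $h=1+r/8.8$, $\xi=h^2$ and $g=h^{5/2}e^{-r/2}$. The recursion gives, to six decimals, $H_3=1.427193$, $H_4=1.648724$, $H_5=1.936775$ and $H_9=4.668685$. For $d=2$ this yields
\[
a=\frac94\Big(\frac\beta2+H_9\Big)<15.455,\qquad b=4.84H_5-5.5H_4+1.5625H_3<2.5361.
\]
By Lemma \ref{lem:cert}, $F_2(\psi)>1.1982+4.4-2.5361-3.7380=-0.6759$. Since $\tau_2<-0.6931$, we have $\kappa_2<-0.017$. Lemma \ref{lem:rays} then gives $\kappa_1\le\kappa_2/2<0$.

\head{Dimension three}
Take
\[
\xi(x):=\begin{cases}x-0.05x^2+0.04x^3&\text{if }0\le x\le1,\\0.99+1.02(x-1)+0.33(x-1)^2&\text{if }x\ge1.\end{cases}
\]
Then $\beta g(1)^2=4.4\cdot0.99^2\cdot1.02>4.3986$. On $[0,1]$ we have $\xi'=1-0.1x+0.12x^2\ge47/48$ and
\[
g'\sqrt{\xi'}=-0.1+0.2075x-0.022x^2+0.0144x^3.
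\]
Integrating polynomials, we find
\[
\int_0^1g^2\xi'^2\,dx=\int_0^1(\xi/x)^2\xi'^3\,dx<0.948196,\qquad\int_0^1g'^2\xi'\,dx<0.003283.
\]
On $[1,\infty)$ we have $h=1.02+0.15r$, $\xi=(h^2+0.2664)/1.32$ and
\[
g'=-\sqrt h\,e^{-r/2}\left(\frac53h^2-\frac54h+0.444-\frac{0.0666}h\right).
\]
Here $H_{-1}\le1/1.02$ and, to six decimals,
\[
(H_1,\dots,H_7)=(1.17,\ 1.3914,\ 1.687338,\ 2.094835,\ 2.675207,\ 3.533849,\ 4.859227).
\]
Therefore
\begin{align*}
\beta\int_1^\infty g^2\xi'^2\,dx&=\frac{H_7+0.5328H_5+0.2664^2H_3}{1.32^2}<3.67558,\\
\beta\int_1^\infty g'^2\,dx&=\frac{25}9H_5-\frac{25}6H_4+3.0425H_3-1.332H_2+0.363636H_1-0.0591408+0.0666^2H_{-1}\\
&<2.35370.
\end{align*}
Adding the two ranges gives
\[
a<4.4\cdot0.948196+3.67558<7.8477,\qquad b<4.4\cdot\tfrac{48}{47}\cdot0.003283+2.35370<2.3685.
\]
In particular $\frac32\ln(2ea/3)<3.9822$. By Lemma \ref{lem:cert},
\[
F_3(\psi)>1.1982+4.3986-2.3685-3.9822=-0.7539.
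\]
Since $\tau_3=-0.75503\ldots$, we have $\kappa_3<-0.001$. The last sentence of the theorem now follows from Theorems \ref{thm:upper} and \ref{thm:sharp}. \hfill\qedsymbol

\section{Conclusion}

Equicontinuity of the mean Fisher information bounds the redundancy of Bayes at a fixed parameter in every dimension, and the optimal constant is $\kappa_d$. For at most three parameters this proves \eqref{eq:H} under Hutter's condition. For four or more it shows that some change of hypothesis, such as the one made in \cite{LH14}, was needed.

We have no closed form for $\kappa_d$ and do not know the linear term in its growth. The sources in Theorem \ref{thm:sharp} are far from stationary, and it remains open whether stationarity lowers the constant or moves the threshold.

\begin{thebibliography}{GLMM24}

\bibitem[ALPC19]{ALPC19} E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. In \emph{Proc.\ IEEE ISIT}, 2699--2703, 2019. arXiv:1902.08582.

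\bibitem[AS64]{AS64} M. Abramowitz and I. A. Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem[BC90]{BC90} B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans.\ Inform.\ Theory}, 36:453--471, 1990.

\bibitem[DY06]{DY06} C. Donati-Martin and M. Yor. Some explicit Krein representations of certain subordinators, including the Gamma process. \emph{Publ.\ RIMS}, 42:879--895, 2006.

\bibitem[Efr79]{Efr79} S. Y. Efroimovich. Information contained in a sequence of observations. \emph{Problems of Information Transmission}, 15(3), 1979.

\bibitem[GL95]{GL95} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[GLMM24]{GLMM24} W. G\'orecki, X. Lu, C. Macchiavello and L. Maccone. Mutual information bounded by Fisher information. arXiv:2403.10248, 2024.

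\bibitem[Hut03]{Hut03} M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. \emph{J.\ Mach.\ Learn.\ Res.}, 4:971--1000, 2003. Numbering as in arXiv:cs/0311014.

\bibitem[Hut05]{Hut05} M. Hutter. \emph{Universal Artificial Intelligence}. Springer, 2005.

\bibitem[LH14]{LH14} T. Lattimore and M. Hutter. Asymptotics of continuous Bayes for non-i.i.d.\ sources. arXiv:1411.2918, 2014.

\bibitem[Mel26]{Mel26} P. B. Melo. Pointwise mutual information bounded by stochastic Fisher information. arXiv:2603.12573, 2026.

\bibitem[Nas54]{Nas54} J. Nash. $C^1$ isometric imbeddings. \emph{Ann.\ of Math.}, 60:383--396, 1954.

\bibitem[Pin64]{Pin64} M. S. Pinsker. \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.

\end{thebibliography}

\appendix

\section{Technical Results}

We prove Lemma \ref{lem:key} by replacing the logarithm with its tangent lines and minimising the resulting quadratic forms. The exponential weight leads to the Bessel function $K_0$. Its link with the logarithm is familiar from the theory of Krein strings \cite{DY06}.

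Below, $I_k$ and $K_k$ are the modified Bessel functions at $\zeta>0$. Put
\[
u_k:=\frac{(\zeta^2/4)^k}{k!^2},\qquad a_k:=\sum_{l=1}^k\frac1l,\qquad L:=\ln\frac2\zeta-\gamma.
\]
We use the following standard facts \cite[Chapter 9]{AS64}:
\begin{gather*}
I_0=\sum_{k\ge0}u_k,\qquad\zeta I_1=\sum_{k\ge0}2ku_k,\qquad K_0=LI_0+\sum_{k\ge0}a_ku_k,\qquad\zeta(I_0K_1+I_1K_0)=1,\\
K_0'=-K_1,\qquad(\zeta K_1)'=-\zeta K_0,\qquad(I_1/\zeta)'=I_2/\zeta,\qquad0<I_2<I_1<I_0,\qquad0<K_0<K_1.
\end{gather*}
At $\zeta=0.4$ the values, to five decimals, are $I_0=1.04040$, $I_1=0.20403$, $K_0=1.11453$ and $K_1=2.18435$.

Let $\mu:=\beta^2\zeta^2/4=4.84\,\zeta^2$. The equation $u''=\mu x^2u$ has the solutions $C(x)=\sum_kc_kx^{4k}$ and $S(x)=\sum_ks_kx^{4k+1}$, where
\[
c_0=s_0=1,\qquad c_k=\frac{\mu\,c_{k-1}}{4k(4k-1)},\qquad s_k=\frac{\mu\,s_{k-1}}{4k(4k+1)}.
\]
Their Wronskian $CS'-C'S$ equals $1$. From here on $C$, $S$ and $S'$ without an argument are evaluated at $x=1$. Define
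\[
\Lambda:=\frac\beta2\,\frac{\zeta K_1}{K_0},\qquad m:=\frac CS-\frac1{S(S'-S+\Lambda S)}.
\]

\begin{lemma}\label{lem:quad}
For every $\zeta>0$ and every locally absolutely continuous $U$,
\[
\int_0^\infty\big(U'^2+\mu\rho\,U^2\big)\,dx-U(1)^2\ge m\,U(0)^2.
\]
\end{lemma}

\begin{proof}
We may assume the integral is finite. Since $\rho\ge1$ on $[1,\infty)$, a cut-off then reduces the claim to compactly supported $U$.

Let $u(x):=C(x)-mS(x)$ on $[0,1]$ and $u(x):=K_0(\zeta e^{\beta(x-1)/2})$ on $(1,\infty)$. On each piece $u''=\mu\rho u$. The function $u$ is positive, because $C(x)/S(x)$ is decreasing and $m<C/S$. So $\phi:=-u'/u$ satisfies $\phi'=\phi^2-\mu\rho$ on each piece, with
\[
\phi(0)=m,\qquad\phi(1^-)=\Lambda-1,\qquad\phi(1^+)=\Lambda.
\]
The middle value follows from the Wronskian and the definition of $m$. Now integrate the identity $U'^2+\mu\rho U^2=(U'+\phi U)^2-(\phi U^2)'$ over the two pieces.
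\end{proof}

\begin{lemma}\label{lem:m}
For every $\zeta>0$ we have $\beta m\ge\beta-2L-0.01$.
\end{lemma}

\begin{proof}
We compare the series for $C$ and $S$ with those for $I_0$ and $K_0$. The ratio
\[
\frac{s_k}{u_k}=\prod_{l=1}^k\frac{4.84\,l}{4l+1}
\]
equals $1$ at $k=0$ and $0.968$ at $k=1$. It is increasing for $k\ge1$ and exceeds $1$ for $k\ge2$. Hence
\[
S\ge I_0-0.008\zeta^2,\qquad\frac2\beta(S'-S)=\frac4\beta\sum_k2ks_k\ge0.88\,\zeta I_1.
\]
Put $\eta:=0.016\zeta^2/I_0+0.12\,\zeta I_1K_0$. We have $I_0\ge1+\zeta^2/4+\zeta^4/64\ge\zeta^2/2$, and $\zeta I_1K_0\le1/2$ because $I_1K_0<I_0K_1$. So $\eta\le0.092$, and
\begin{equation}\label{eq:den}
\frac2\beta S(S'-S+\Lambda S)\ge\Big(1-\frac{0.008\zeta^2}{I_0}\Big)^2\frac{I_0}{K_0}\big(0.88\,\zeta I_1K_0+\zeta I_0K_1\big)\ge\frac{I_0}{K_0}(1-\eta).
\end{equation}

Next let $r_k:=c_k/s_k=\prod_{l\le k}\frac{4l+1}{4l-1}$. Then $r_k-r_{k-1}=2r_{k-1}/(4k-1)\ge2/(3k)$, since $r_0=1$ and $r_{k-1}\ge5/3$ for $k\ge2$. Therefore $C-S\ge\frac23\sum_ka_ks_k$. Let $\tilde s_k:=s_k$ for $k\ge1$ and $\tilde s_0:=0.968$. Both $a_k$ and $\tilde s_k/u_k$ are non-decreasing, so Chebyshev's sum inequality gives
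\[
\frac{\sum_ka_ks_k}S\ge0.968\,\frac{\sum_ka_k\tilde s_k}{\sum_k\tilde s_k}\ge0.968\,\bar a,\qquad\text{where}\quad\bar a:=\frac{\sum_ka_ku_k}{I_0}=\frac{K_0}{I_0}-L\ge\frac{\zeta^2}{4I_0}.
\]
It follows that $\frac\beta2(C/S-1)\ge1.4197\,\bar a$. Combining this with \eqref{eq:den} and $I_0\ge1$,
\begin{equation}\label{eq:final}
\frac\beta2(m-1)+L\ \ge\ 0.4197\,\bar a-\frac{K_0}{I_0}\frac\eta{1-\eta}\ \ge\ \frac{\zeta^2}{I_0}\left(0.1049-\frac{0.016K_0+0.12K_0^2I_1/\zeta}{1-\eta}\right).
\end{equation}
We must show that the right-hand side is at least $-0.005$.

Suppose $\zeta\ge0.4$. The function $K_0I_1/\zeta$ has logarithmic derivative $I_2/I_1-K_1/K_0<0$. So the numerator inside the bracket in \eqref{eq:final} is decreasing, and at $\zeta=0.4$ it is less than $0.0939$. Since $0.0939/0.908<0.1049$, the right-hand side is positive.

Suppose $\zeta\le0.4$. Then $I_1/\zeta\le0.5101$ and $\zeta I_1K_0\le1-\zeta K_1\le0.1263$, so $\eta\le0.018$. The function $\zeta^2e^{2K_0}/I_0$ has logarithmic derivative
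\[
2\Big(\frac1\zeta-K_1\Big)-\frac{I_1}{I_0}\ge2I_1K_0-I_1>0.
\]
It is therefore at most its value at $\zeta=0.4$, which is less than $1.43$. Hence the right-hand side of \eqref{eq:final} is at least
\[
-1.43\,\max_{y\ge0}\ e^{-2y}\big(0.0624y^2+0.0163y-0.1049\big).
\]
The maximum is attained at the positive root $y=1.765\ldots$ of $0.1248y^2-0.0922y-0.2261$, and is less than $0.00347$. Finally $1.43\cdot0.00347<0.005$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
If $U(0)=0$, then $U(1)^2\le\int_0^1U'^2dx$ by Cauchy--Schwarz. Otherwise we may assume that $U(0)=1$ and $V:=\int_0^\infty\rho\,U^2dx<\infty$. Choose $\zeta$ with $\zeta^2/4=1/(\beta^3V)$, so that $\beta\mu V=1$ and $-2L=2\gamma-3\ln\beta-\ln V$. Lemmas \ref{lem:quad} and \ref{lem:m} give
\[
\beta\int_0^\infty U'^2\,dx-\beta U(1)^2+1\ge\beta+2\gamma-3\ln\beta-\ln V-0.01,
\]
which is the claim.
\end{proof}

\end{document}
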